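\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}

\title{Optimal Uncertainty Quantification using\\ Multilevel Generative Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many generative models must be trained to compute the posterior distribution targeted by Zhang's Incremental Generative Monte Carlo (IGMC). With $B$ trainings, the convergence theorem for IGMC gives an $L^1$ error of order $B^{-1/4}$. Under the same hypothesis, we show that a multilevel algorithm has expected error at most $18M^{-1/6}(M+B)^{-1/3}$, where $M$ is the number of observations. We prove that this is optimal in both $B$ and $M$, even among algorithms that train on datasets of their own choice and see every trained distribution exactly. More generally, for $d$-dimensional data and a posterior of smoothness $s$, the optimal Wasserstein error has order $M^{-1/2}(1+B/M)^{-s/(2s+d)}$. We attain this rate without knowing $s$, without logarithmic factors, and for unbounded data.
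\end{abstract}

\section{Introduction}

A learning algorithm that outputs a generative model can be used to measure its own uncertainty. One draws a sample from the trained model, appends it to the data, and trains again. Independent repetitions of this loop end at different values of the quantity of interest, and the law of the limiting value serves as a posterior distribution. This is the martingale posterior of Fong, Holmes and Walker \citep{fhw}. Zhang \citep{zhang} studied the construction for the mean of a random variable under the name \emph{Incremental Generative Monte Carlo} (IGMC). The main theorem of \citep{zhang} assumes only that the data lie in $[0,1]$ and that each trained model has the same mean as its training set. It bounds the expected $L^1$ error of the cumulative distribution function (CDF) obtained from $N$ runs of depth $H$ by $O(N^{-1/2}+H^{-1/2})$. This certifies accuracy $\varepsilon$ after $NH\asymp\varepsilon^{-4}$ trainings, and reducing the cost was left for future work.

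Better bounds are known when the learning algorithm has more structure. The error caused by stopping at depth $H$ has order $1/H$ for the P\'olya urn \citep{gr} and for exchangeable binary sequences with a smooth mixing density, although every exponent between $1/2$ and $1$ occurs for some mixing law \citep{mps}. For regular parametric updates, Fong and Yiu \citep{fy} replace the unsimulated part of a run by a Gaussian variable, and Xu, Chen and Jiang \citep{xcj} quantify the error of such a correction for von Mises--Fisher models. A truncation error $O_p(H^{-1/2})$ for variational updates appears in \citep{vpr}. In numerical analysis, multilevel Monte Carlo \citep{heinrich,giles} combines many cheap simulations with a few expensive ones. Giles, Nagapetyan and Ritter \citep{gnr1,gnr2} apply it to CDFs. Their upper bounds are in the supremum norm, assume a density of known smoothness, and contain logarithmic factors.

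This paper studies the best accuracy that $B$ trainings can give when the learning algorithm is a black box. We first show that the exponents in \citep{zhang} are sharp for IGMC, so a better rate needs a different algorithm. We then prove that the optimal cost under the same hypothesis has order $\varepsilon^{-3}$ (Theorem~\ref{thm:1}). Lastly, we show that the optimal cost has order $\varepsilon^{-2-d/s}$ for $d$-dimensional data and posteriors of smoothness $s$ (Theorem~\ref{thm:2}). All of these results also give the exact dependence on the number of observations.

The algorithms closest to ours are those of \citep{gnr1,gnr2}, from which we take the idea of combining levels with smoothing. We add a control variate that is available because the running mean is a martingale. It cancels a first-order Taylor term, as antithetic estimators do in nested simulation \citep{bhr}. The smoothness is selected by Lepski's method \citep{lepski}. Our lower bound combines Bakhvalov's random signs \citep{bakhvalov} with randomly hidden chains, a device used for oracle bounds in optimization \citep{ws}. The main task there is to realize these devices by a bounded, mean-preserving learning algorithm with a smooth posterior. We know of no earlier lower bound on the number of trainings that holds for all algorithms.

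\section{Preliminary}

Let $\mathcal X\subseteq\R^d$ be closed and convex. A \emph{generative approach} $\Phi$ measurably assigns a probability law $\Phi(T)$ on $\mathcal X$ to every finite nonempty dataset $T$ in $\mathcal X$. We call $\Phi$ \emph{mean-preserving} if the mean of $\Phi(T)$ always equals the average $\bar T$. The hypothesis of \citep[Theorem 1]{zhang} is that $\Phi$ is mean-preserving on $[0,1]$.

Fix observations $\cS=\{x_1,\ldots,x_M\}$ with average $\bar x$. A \emph{run} draws $y_k\sim\Phi(\cS,y_1,\ldots,y_{k-1})$ for $k=1,2,\ldots$. The average $Z_k$ of $\cS,y_1,\ldots,y_k$ satisfies
\begin{equation}\label{eq:rec}
Z_0=\bar x,\qquad Z_k-Z_{k-1}=\frac{y_k-Z_{k-1}}{M+k},
\end{equation}
so it is a martingale when $\Phi$ is mean-preserving. If $\mathcal X=[0,1]$, then given the past, its $k$-th increment lies in an interval of length $1/(M+k)$. Hence $Z_k$ has a limit $Z_\infty$. Orthogonality of the increments and the Azuma--Hoeffding inequality give, for finite $H$, for $H\le H'\le\infty$ and for $t>0$,
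\begin{equation}\label{eq:basic}
\E(Z_{H'}-Z_H)^2\le\frac1{4(M+H)},\qquad
\Pr\big(\pm(Z_{H'}-\bar x)\ge t\big)\le e^{-2Mt^2},\qquad
\E(Z_{H'}-\bar x)^4\le\frac1{M^2}.
\end{equation}
The last bound follows by integrating the second.

We write $|\cdot|$ for the Euclidean norm and $\W$ for the Wasserstein distance of order one. When $d=1$, $\W$ is the $L^1$ distance between CDFs. For a signed measure $\eta$, let
\[
\|\eta\|_*=\sup\Big\{\int f\,\mathrm d\eta:\ f\in C_c^\infty(\R^d),\ |\nabla f|\le1\Big\}.
\]
By Kantorovich duality, $\|\nu-\nu'\|_*=\W(\nu,\nu')$ for probability laws with finite first moments. We identify densities with the measures they define.

\section{Generative approach under a training budget}

In this section $\mathcal X=[0,1]$. We write $F_H^\Phi$ for the CDF of $Z_H$. The target is $F^\Phi_\infty$, which \citep{zhang} calls the Incremental Generative Distribution Function.

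\subsection{Definition of the training budget}

A \emph{procedure with budget $B$} knows $\cS$ and may use randomness. It submits at most $B$ finite datasets $T$, chosen adaptively and without any restriction, and each time it receives the exact law $\Phi(T)$. It then returns a probability law. All its choices are assumed measurable. Our lower bounds hold in this model. Our algorithms use much less: they only simulate runs, drawing one sample from each trained model.

IGMC returns the empirical CDF $\hat F^\Phi_{H,N}$ of $N$ independent copies of $Z_H$, so its budget is $NH$. Its worst-case error is as follows.

\begin{proposition}\label{prop:1}
Let $\bar x\in[\rho,1-\rho]$ with $\rho>0$. There is $c>0$, depending only on $\rho$, such that for all $M,N,H\ge1$,
\[
c\Big(\frac1{\sqrt{MN}}+\frac1{\sqrt{M+H}}\Big)\le
\sup_\Phi\E\big\|\hat F^\Phi_{H,N}-F^\Phi_\infty\big\|_1
\le\sqrt{\frac{\pi}{MN}}+\frac1{2\sqrt{M+H}},
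\]
where the supremum is over mean-preserving $\Phi$ on $[0,1]$.
\end{proposition}

\textbf{Proof:} See Appendix~\ref{app:prop}.

\medskip
For $B\ge M$, minimizing over $NH\le B$ gives $N\asymp\sqrt{B/M}$ and $H\asymp\sqrt{BM}$. The best worst-case error of IGMC therefore has order $M^{-1/2}(1+B/M)^{-1/4}$.

\subsection{Multilevel Incremental Generative Monte Carlo}

The late steps of a run account for most of its cost but move $Z_k$ very little, so their effect on the CDF can be estimated from few runs. We use the depths
\[
H_\ell=(4^\ell-1)M,\qquad \ell=0,1,2,\ldots,
\]
and estimate each difference $F^\Phi_{H_\ell}-F^\Phi_{H_{\ell-1}}$ separately. This gives Algorithm~\ref{alg:1}.

\begin{algorithm}[ht]
\caption{Multilevel Incremental Generative Monte Carlo}\label{alg:1}
\begin{algorithmic}[1]
\State \textbf{Input:} $\Phi$, observations $\cS$, budget $B$.
\State $J\gets$ the largest positive integer with $5M8^J\le B$, or $0$ if there is none
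\For{$\ell=1,\ldots,J$}
\State simulate $N_\ell=\lceil2^{(5J-3\ell)/2}\rceil$ new independent runs $Z^{\ell,i}$ to depth $H_\ell$
\EndFor
\State $\tilde F(t)\gets\I(\bar x\le t)+\sum_{\ell=1}^J N_\ell^{-1}\sum_{i=1}^{N_\ell}\big[\I(Z^{\ell,i}_{H_\ell}\le t)-\I(Z^{\ell,i}_{H_{\ell-1}}\le t)\big]$
\State clip the values of $\tilde F$ to $[0,1]$
\State \textbf{Return} the CDF $\hat F_B$ given by the nondecreasing rearrangement of the result on $[0,1]$
\end{algorithmic}
\end{algorithm}

The next theorem replaces the exponent $1/4$ by $1/3$ and shows that no further improvement is possible.

\begin{theorem}\label{thm:1}
Let $M\ge1$ and $B\ge0$.
\begin{enumerate}
\item[(a)] For every $\cS$ and every mean-preserving $\Phi$ on $[0,1]$, Algorithm~\ref{alg:1} uses at most $B$ trainings, and
\[
\E\big\|\hat F_B-F^\Phi_\infty\big\|_1\le\frac{18}{\sqrt M}\Big(1+\frac BM\Big)^{-1/3}.
\]
\item[(b)] Let $\bar x\in[\rho,1-\rho]$ with $\rho>0$. For every procedure with budget $B$, there is a mean-preserving $\Phi$ on $[0,1]$ for which its output $\hat F$ satisfies
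\[
\E\big\|\hat F-F^\Phi_\infty\big\|_1\ge\frac{c}{\sqrt M}\Big(1+\frac BM\Big)^{-1/3},
\]
where $c>0$ depends only on $\rho$.
\end{enumerate}
\end{theorem}

\textbf{Proof:} See Appendix~\ref{app:thm1}.

\medskip
By \eqref{eq:basic}, the natural scale of the posterior is $M^{-1/2}$. For small $\varepsilon$, reaching error $\varepsilon M^{-1/2}$ in the worst case takes $\Theta(M\varepsilon^{-3})$ trainings, whereas IGMC takes $\Theta(M\varepsilon^{-4})$. Some condition on $\bar x$ is needed in (b), since runs are constant when $\bar x\in\{0,1\}$.

\section{Adaptive Multilevel Incremental Generative Monte Carlo}

We now allow vector-valued and unbounded data, and we exploit any smoothness that the posterior has. Let $\Pi^\Phi$ be the law of $Z_\infty$. Put
\[
U_\ell=\sqrt M(Z_{H_\ell}-\bar x),\qquad U_\infty=\sqrt M(Z_\infty-\bar x),
\]
and let $\nu$ be the law of $U_\infty$. For an integer $s\ge1$, let $\mathcal G_\cS(s,L,\sigma)$ be the class of mean-preserving $\Phi$ such that
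\begin{gather}
\sup_k\E|y_k-Z_{k-1}|^{d+4}\le\sigma^{d+4},\label{eq:mom}\\
\Big|\int\partial^\alpha h\,\mathrm d\nu\Big|\le L\|h\|_\infty\quad\text{for all }h\in C_c^\infty(\R^d)\text{ and all multi-indices $\alpha$ of order }s-1.\label{eq:smooth}
\end{gather}
Condition \eqref{eq:mom} ensures that $Z_\infty$ exists, and it holds on $[0,1]^d$ with $\sigma=\sqrt d$. Condition \eqref{eq:smooth} holds if $\nu$ has a density whose derivatives of order $s-1$ have $L^1$ norm at most $L$. For $s=L=1$ it holds for \emph{every} law. No continuity of $\Phi$ in the data is assumed.

These classes also cover the rule that fits an exponential distribution with mean $\bar T$. That rule is tested numerically in \citep{zhang} but lies outside the theorem there. For it, $Z_k=Z_{k-1}(1+(E_k-1)/(M+k))$ with independent standard exponential variables $E_k$. Thus $\E Z_k^5\le\bar x^5\prod_{j\ge1}(1+C(M+j)^{-2})$, and \eqref{eq:mom} holds with $\sigma$ an absolute multiple of $\bar x$.

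Fix a largest smoothness $\bar s$. Choose $K\in C_c^\infty(\R^d)$ supported in the unit ball, with $\int K=1$ and with vanishing moments of orders $1,\ldots,\bar s-1$. Write $K_\delta(t)=\delta^{-d}K(t/\delta)$. For $\delta=2^{-J}$, define the function
\begin{equation}\label{eq:D}
D_{\ell,J}(u,w)(t)=K_\delta(t-w)-K_\delta(t-u)+\I(\ell>J)\,(w-u)\cdot\nabla K_\delta(t-u).
\end{equation}
The last term is the control variate. At $(u,w)=(U_{\ell-1},U_\ell)$ it has mean zero, by the martingale property. It is switched on at the levels where a run typically moves by less than the bandwidth $\delta$. Algorithm~\ref{alg:2} builds one estimate for each candidate smoothness $p$ and then selects among them. Its constant $A=A(d,K,\sigma)$ is the one in Lemma~\ref{lem:g} below.

\begin{algorithm}[ht]
\caption{Adaptive Multilevel Incremental Generative Monte Carlo}\label{alg:2}
\begin{algorithmic}[1]
\State \textbf{Input:} $\Phi$, observations $\cS$, budget $B$, moment bound $\sigma$, largest smoothness $\bar s$.
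\For{$p=1,\ldots,\bar s$}
\State $J\gets$ the largest positive integer with $7\bar sM2^{(2p+d)J}\le B$, or $0$ if there is none
\State $\delta_p\gets2^{-J}$ and $\varepsilon_p\gets\delta_p^{\,p}$
\For{$\ell=1,\ldots,pJ$}
\State $N_\ell\gets\lceil2^{(2p+d)J}\,4^{-\ell}\,2^{-|\ell-J|/2}\rceil$
\State simulate $N_\ell$ new independent runs to depth $H_\ell$, giving pairs $(U^{\ell,i}_{\ell-1},U^{\ell,i}_\ell)$
\EndFor
\State $g_p\gets K_{\delta_p}+\sum_{\ell=1}^{pJ}N_\ell^{-1}\sum_{i=1}^{N_\ell}D_{\ell,J}(U^{\ell,i}_{\ell-1},U^{\ell,i}_\ell)$
\EndFor
\State $\hat p\gets$ the largest $p$ such that $\|g_p-g_{p'}\|_*\le6A\varepsilon_{p'}$ for all $p'<p$
\State $\hat\nu\gets$ a probability law minimizing $\|\hat\nu-g_{\hat p}\|_*$ to within $(1+B/M)^{-1/2}$
\State \textbf{Return} the image $\hat\Pi_B$ of $\hat\nu$ under $u\mapsto\bar x+u/\sqrt M$
\end{algorithmic}
\end{algorithm}

To make $\hat\nu$ measurable, take the first admissible law in a fixed list of the finitely supported laws with rational atoms and weights. These laws are dense for $\W$.

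\begin{theorem}\label{thm:2}
Let $d,s,M\ge1$ be integers, let $B\ge0$, and put
\[
\mathcal R=\frac1{\sqrt M}\Big(1+\frac BM\Big)^{-s/(2s+d)}.
\]
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:2} uses at most $B$ trainings. If $s\le\bar s$ and $\Phi\in\mathcal G_\cS(s,L,\sigma)$, then $\E\,\W(\hat\Pi_B,\Pi^\Phi)\le C\mathcal R$, where $C$ depends only on $d,\bar s,K,L,\sigma$.
\item[(b)] Let $\mathcal X=[0,1]^d$ and $\bar x\in[\rho,1-\rho]^d$ with $\rho>0$. There are $c,L_0>0$, depending only on $d,s,\rho$, with the following property. For every procedure with budget $B$, there is $\Phi\in\mathcal G_\cS(s,L_0,\sqrt d)$ for which its output $\hat\Pi$ satisfies $\E\,\W(\hat\Pi,\Pi^\Phi)\ge c\mathcal R$. Moreover, $\Phi(T)$ can be taken to depend only on the size and the average of $T$.
\end{enumerate}
\end{theorem}

\textbf{Proof:} See Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Conclusion and future work}

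We have determined, up to constants, the worst-case number of trainings needed to compute the posterior of a mean-preserving generative approach. In the setting of \citep{zhang}, the cost falls from $\varepsilon^{-4}$ to $\varepsilon^{-3}$. For smooth posteriors, the exponent approaches that of ordinary Monte Carlo.

Several limitations remain. We count trainings only, and do not charge for the size of a training set or for post-processing. The rules in our lower bound depend on $B$ and are discontinuous in the data, and it would be useful to know the optimal cost for stable learning algorithms. Finally, a neural classifier need not be mean-preserving. Like the theorem of \citep{zhang}, our results therefore do not cover the MNIST experiments of that paper.

\appendix

\section{Proof of Proposition~\ref{prop:1}}\label{app:prop}

By \eqref{eq:basic}, we have $\|F^\Phi_H-F^\Phi_\infty\|_1\le\E|Z_H-Z_\infty|\le\frac12(M+H)^{-1/2}$ and
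\[
\E\|\hat F^\Phi_{H,N}-F^\Phi_H\|_1\le\int\sqrt{\frac{F^\Phi_H(t)(1-F^\Phi_H(t))}N}\,\mathrm dt
\le\frac1{\sqrt N}\int e^{-M(t-\bar x)^2}\mathrm dt=\sqrt{\frac\pi{MN}}.
\]
This proves the upper bound.

For the lower bound we use H\"older's inequality in the form $\E|Y|\ge(\E Y^2)^{3/2}(\E Y^4)^{-1/2}$. Under $\Phi(T)=\mathrm{Bern}(\bar T)$, step $k$ multiplies $\E[Z(1-Z)]$ by $1-(M+k)^{-2}$. Therefore
\[
\Var Z_H=\frac{\bar x(1-\bar x)H}{(M+1)(M+H)}.
\]
Suppose that $H\ge M$, and let $Y$ be the mean of $\hat F^\Phi_{H,N}$ minus $\bar x$. Then $\E Y^2\ge\rho(1-\rho)/(4MN)$. Applying the Azuma--Hoeffding inequality to all $NH$ increments gives $\E Y^4\le(MN)^{-2}$. The $L^1$ error is at least $|Y|$, so its expectation is at least $c(MN)^{-1/2}$.

Next, for any $H$, let $\Phi(T)$ be the point mass at $\bar T$ when $|T|<M+H$, and $\mathrm{Bern}(\bar T)$ otherwise. IGMC returns the point mass at $\bar x$, so its error is $\E|Z_\infty-\bar x|$. The variable $Z_\infty-\bar x$ has variance $\bar x(1-\bar x)/(M+H+1)$ and fourth moment at most $(M+H)^{-2}$. The error is thus at least $c(M+H)^{-1/2}$. When $H<M$, this is also at least $c(2MN)^{-1/2}$. The larger of the two bounds gives the claim. $\hfill\square$

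\section{Proof of Theorem~\ref{thm:1}}\label{app:thm1}

Part (b) is the case $d=s=1$ of Theorem~\ref{thm:2}(b), which is proved in Appendix~\ref{app:lower}. We prove (a) in two steps.

\subsection{Distance between $\tilde F$ and $F_{H_J}$}

Here $\tilde F$ denotes the function before clipping. By telescoping, $\E\tilde F=F^\Phi_{H_J}$. Let $I_\ell(t)=\I(U_\ell\le t)-\I(U_{\ell-1}\le t)$. By \eqref{eq:basic}, $\E(U_\ell-U_{\ell-1})^2\le4^{-\ell}$ and $\E U_\ell^4\le1$. The function $I_\ell^2$ is the indicator of the interval between $U_{\ell-1}$ and $U_\ell$, so the Cauchy--Schwarz inequality gives
\[
\E\int(1+t^2)I_\ell(t)^2\,\mathrm dt\le\E\Big[|U_\ell-U_{\ell-1}|\Big(1+\frac{U_\ell^2+U_{\ell-1}^2}2\Big)\Big]\le2\cdot2^{-\ell}.
\]
The runs are independent, and $\int(1+t^2)^{-1}\mathrm dt=\pi$. Rescaling and applying Cauchy--Schwarz again, we get
\[
\sqrt M\,\E\|\tilde F-F^\Phi_{H_J}\|_1
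\le\int\Big(\sum_{\ell=1}^J\frac{\E I_\ell(t)^2}{N_\ell}\Big)^{1/2}\mathrm dt
\le\Big(2\pi\sum_{\ell=1}^J\frac{2^{-\ell}}{N_\ell}\Big)^{1/2}
\le\sqrt{2\pi(2+\sqrt2)}\;2^{-J}.
\]

\subsection{Distance between $\hat F_B$ and $F_\infty$}

By \eqref{eq:basic}, $\sqrt M\|F^\Phi_{H_J}-F^\Phi_\infty\|_1\le2^{-J-1}$. Clipping does not increase the distance to $F^\Phi_\infty$. Nondecreasing rearrangement does not increase the $L^1$ distance to any nondecreasing function \citep{cfg}. Hence
\[
\sqrt M\,\E\|\hat F_B-F^\Phi_\infty\|_1\le5.2\cdot2^{-J}.
\]
The choice of $J$ gives $1+B/M\le41\cdot8^J$, and $5.2\cdot41^{1/3}<18$. No training is used if $J=0$. Otherwise the number of trainings is
\[
\sum_{\ell=1}^JN_\ell H_\ell\le M\Big((2+\sqrt2)8^J+\frac43\,4^J\Big)\le5M8^J\le B.
\]
This proves (a). $\hfill\square$

\section{Proof of Theorem~\ref{thm:2}(a)}\label{app:upper}

We have $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$. So if $J\ge1$, computing $g_p$ takes at most
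\[
M\Big(6\cdot2^{(2p+d)J}+\frac43\,4^{pJ}\Big)\le7M2^{(2p+d)J}\le B/\bar s
\]
trainings, and if $J=0$ it takes none. It remains to bound the error. Write $e_p=\|g_p-\nu\|_*$.

\subsection{Distance between $K_\delta*\nu$ and $\nu$}

Let $f\in C_c^\infty$ satisfy $|\nabla f|\le1$, and put $\phi(z)=\int f(t+z)\,\nu(\mathrm dt)$. Applying \eqref{eq:smooth} to translates of the first partial derivatives of $f$ shows that all derivatives of $\phi$ of order $s$ are bounded by $L$. Also,
\[
\int f\,\mathrm d(K_\delta*\nu-\nu)=\int K_\delta(z)\big(\phi(z)-\phi(0)\big)\,\mathrm dz.
\]
Taylor's formula and the vanishing moments of $K$ now give
\begin{equation}\label{eq:bias}
\|K_\delta*\nu-\nu\|_*\le CL\delta^s\qquad\text{for all }\delta>0.
\end{equation}

\subsection{Distance between $g_p$ and $K_\delta*\nu$}

\begin{lemma}\label{lem:g}
There are $A,C>0$, depending only on $d,K,\sigma$, such that for every mean-preserving $\Phi$ satisfying \eqref{eq:mom} and every $p$,
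\[
\E\|g_p-K_{\delta_p}*\nu\|_*\le A\varepsilon_p,\qquad \Var\,e_p\le C\delta_p^{\,2p+d-1/2}.
\]
\end{lemma}

\begin{proof}
Write $\delta=\delta_p=2^{-J}$ and $q=d+4$. Burkholder's inequality \citep{burk} and Minkowski's inequality bound the $L^q$ norm of a sum of martingale differences $\Delta_k$ by $C(\sum_k\|\Delta_k\|_{L^q}^2)^{1/2}$. With \eqref{eq:rec} and \eqref{eq:mom}, this gives
\begin{equation}\label{eq:Lq}
\|U_{\ell'}-U_\ell\|_{L^q}\le C2^{-\ell}\qquad(\ell\le\ell'\le\infty).
\end{equation}
In particular, $\|U_\ell\|_{L^q}\le C$. The control variates have mean zero, so $\E g_p$ is the convolution of $K_\delta$ with the law of $U_{pJ}$. Thus
\begin{equation}\label{eq:trunc}
\|\E g_p-K_\delta*\nu\|_*\le\|K\|_1\,\E|U_\infty-U_{pJ}|\le C\delta^p.
\end{equation}

To bound the fluctuation, we write \eqref{eq:D} as a divergence. With $\Delta=w-u$, we have $D_{\ell,J}(u,w)=-\operatorname{div}V_\ell$, where
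\[
V_\ell(t)=\Delta\int_0^1\big[K_\delta(t-u-\lambda\Delta)-\I(\ell>J)K_\delta(t-u)\big]\,\mathrm d\lambda.
\]
Integration by parts gives $\|\operatorname{div}V\|_*\le\|V\|_1$ for every integrable vector field $V$. Moreover,
\begin{equation}\label{eq:V}
\begin{aligned}
\ell\le J:&\quad\|V_\ell\|_1\le C|\Delta|,&&\|V_\ell\|_\infty\le C\delta^{1-d};\\
\ell>J:&\quad\|V_\ell\|_1\le C\min(|\Delta|,|\Delta|^2/\delta),&&\|V_\ell\|_\infty\le C|\Delta|^2\delta^{-d-1}.
\end{aligned}
\end{equation}
The supremum bound for $\ell\le J$ holds because the integrand vanishes outside a set of $\lambda$ of length at most $2\delta/|\Delta|$. The other bounds follow from $\|K_\delta\|_1\le C$, $\|\nabla K_\delta\|_1\le C/\delta$ and $\|\nabla K_\delta\|_\infty\le C\delta^{-d-1}$.

Now take $(u,w)=(U_{\ell-1},U_\ell)$ and let $\omega(t)=(1+|t|)^{d+1}$. On the support of $V_\ell$ we have $\omega\le(2+|u|+|w|)^{d+1}$. By \eqref{eq:V}, the integral $\int|V_\ell|^2\le\|V_\ell\|_1\|V_\ell\|_\infty$ is at most $C|\Delta|\delta^{1-d}$ for $\ell\le J$, and at most $C|\Delta|^3\delta^{-d-1}$ for $\ell>J$. Since $3+(d+1)=q$, H\"older's inequality and \eqref{eq:Lq} give in both cases
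\[
\E\int\omega|V_\ell|^2\le C\delta^{-d}\,4^{-\ell}\,2^{-|\ell-J|}.
\]
The function $1/\omega$ is integrable. By Cauchy--Schwarz and the independence of the runs,
\[
\E\|g_p-\E g_p\|_*\le C\Big(\sum_\ell\frac1{N_\ell}\E\int\omega|V_\ell|^2\Big)^{1/2}
\le C\Big(\delta^{2p}\sum_\ell2^{-|\ell-J|/2}\Big)^{1/2}\le C\delta^p.
\]
Together with \eqref{eq:trunc}, this proves the first claim.

The Efron--Stein inequality \citep{blm} bounds the variance of a function of independent inputs by half the sum of the mean squared changes caused by resampling one input. Resampling one run at level $\ell$ changes $e_p$ by at most $(\|V_\ell\|_1+\|V_\ell'\|_1)/N_\ell$, where $V'_\ell$ is an independent copy of $V_\ell$. By \eqref{eq:Lq} and \eqref{eq:V},
\[
\Var\,e_p\le2\sum_\ell\frac{\E\|V_\ell\|_1^2}{N_\ell}
\le C\delta^{2p+d}\Big(\sum_{1\le\ell\le J}2^{(J-\ell)/2}+\sum_{\ell>J}2^{-3(\ell-J)/2}\Big)
\le C\delta^{2p+d-1/2}.\qedhere
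\]
\end{proof}

\subsection{Distance between $\hat\nu$ and $\nu$}

Put $\beta=1+B/M$, so that $\delta_p\asymp\beta^{-1/(2p+d)}$. By the choice of $\hat\nu$,
\[
\sqrt M\,\W(\hat\Pi_B,\Pi^\Phi)=\W(\hat\nu,\nu)\le2e_{\hat p}+\beta^{-1/2}.
\]
It suffices to show that $\E e_{\hat p}\le C\beta^{-s/(2s+d)}$.

By \eqref{eq:bias} and Lemma~\ref{lem:g}, $\E e_p\le A\varepsilon_p+CL\delta_p^s$ for every $p$. Let $\mathcal P$ be the set of pairs $(p',p)$ with $p'\le p\le s$ and $p'<s$. The exponent $p/(2p+d)$ is strictly increasing in $p$. So there is $\beta_0$, depending only on $d,\bar s,K,L,\sigma$, such that for $\beta\ge\beta_0$,
\begin{equation}\label{eq:order}
\varepsilon_p\le\varepsilon_{p'}\quad\text{and}\quad\E e_p\le2A\varepsilon_{p'}\qquad\text{for all }(p',p)\in\mathcal P.
\end{equation}
For $\beta<\beta_0$, the bound $\E e_{\hat p}\le\sum_p\E e_p\le C$ is enough. Assume that $\beta\ge\beta_0$, and let
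\[
G=\sum_{(p',p)\in\mathcal P}e_p\,\I(e_p>3A\varepsilon_{p'}).
\]
When $e_p>3A\varepsilon_{p'}$, \eqref{eq:order} gives $e_p-\E e_p\ge\max(e_p/3,A\varepsilon_{p'})$. Therefore
\[
\E G\le\sum_{(p',p)\in\mathcal P}\frac{3\Var\,e_p}{A\varepsilon_{p'}}\le C\sum_{p\le s}\delta_p^{\,p+d-1/2}\le C\beta^{-1/2},
\]
where we used $d-1/2\ge d/2$.

If $\hat p\ge s$, the selection rule gives $e_{\hat p}\le e_s+6A\varepsilon_s$. If $\hat p<s$, then $\hat p+1$ was rejected, so $e_{\hat p+1}+e_{p'}>6A\varepsilon_{p'}$ for some $p'\le\hat p$. One of these two errors exceeds $3A\varepsilon_{p'}$, and hence $G>3A\varepsilon_{p'}\ge3A\varepsilon_{\hat p}$. Either $e_{\hat p}\le3A\varepsilon_{\hat p}$ or $e_{\hat p}$ is a term of $G$, so $e_{\hat p}\le G$ in this case. Altogether,
\[
\E e_{\hat p}\le\E e_s+6A\varepsilon_s+\E G\le C\beta^{-s/(2s+d)},
\]
which completes the proof. $\hfill\square$

\section{Proof of Theorem~\ref{thm:2}(b)}\label{app:lower}

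We construct a random $\Phi$ whose runs have three stages. The first stage spreads the runs over many small cells. The second makes each run follow a long chain of tiny secret steps. In the third, a secret sign at the end of the chain perturbs the law of the limit inside one cell. An accurate answer needs many of these signs, and each sign costs a whole chain of trainings.

Constants $c,C$ depend only on $d,s,\rho$. Let $m\ge2$ be an integer, to be chosen in Section~\ref{sec:end}, and put
\[
r=M^{-1/2},\qquad n=Mm^2,\qquad\delta=n^{-1/2}=r/m,\qquad R=m^{2s-2}.
\]

\subsection{A family of densities}

Fix a smooth log-concave density $\varphi$ that is supported in $[-2,2]^d$ and equals $3^{-d}$ on $[-1,1]^d$. For example, convolve the uniform density on $[-\frac32,\frac32]^d$ with a smooth log-concave density supported in $[-\frac12,\frac12]^d$. Let $\pi^\circ(\theta)=r^{-d}\varphi(\theta/r)$.

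Given $\theta\in[-2,2]^d$, \emph{signals} $\xi_1,\xi_2,\ldots\in\{-1,1\}^d$ are independent with law
\[
P_\theta(\xi)=\frac{e^{\xi\cdot\theta}}{\prod_{i=1}^d2\cosh\theta_i}.
\]
Their mean is $\tanh\theta$, taken coordinatewise. Let $\cV$ be the finite set of possible values of $\xi_1+\cdots+\xi_n$, and let $\lambda_v(\theta)$ be the probability of the value $v$. Put $p_v=\int\pi^\circ\lambda_v$ and $\pi_v=\pi^\circ\lambda_v/p_v$.

Let $D=3\sqrt{2d}\cosh^2 2$ and $\cC=(D\delta\mathbb Z)^d\cap[-r/2,r/2]^d$, so that $|\cC|\asymp m^d$. For $z\in\cC$, define
\[
Q_z=z+[-\delta,\delta]^d,\qquad\cV_z=\{v\in\cV:\ |v-n\tanh z|_\infty\le\sqrt{2dn}\}.
\]
The cells $Q_z$ are disjoint, and $\pi^\circ=(3r)^{-d}$ on each of them. The sets $\cV_z$ are also disjoint, because $\tanh'\ge\cosh^{-2}2$ on $[-2,2]$. By Chebyshev's inequality,
\[
\Lambda_z:=\sum_{v\in\cV_z}\lambda_v(z)\in[\tfrac12,1].
\]
For $v\in\cV_z$ and $\theta\in Q_z$, the bound $(\log\cosh)''\le1$ gives
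\[
\log\frac{\lambda_v(\theta)}{\lambda_v(z)}\ge(v-n\tanh z)\cdot(\theta-z)-\frac n2|\theta-z|^2\ge-d\sqrt{2d}-\frac d2.
\]
Thus $\gamma\lambda_v(z)\le\lambda_v(\theta)/2$ for such $v$ and $\theta$, where $\gamma=\frac12\exp(-d\sqrt{2d}-d/2)$.

Fix a nonzero $\psi\in C_c^\infty((-1,1)^d)$ with $|\psi|\le1$, $|\nabla\psi|\le1$, $\int\psi=0$ and $\int\theta\psi(\theta)\,\mathrm d\theta=0$. Let $\psi_z(\theta)=\psi((\theta-z)/\delta)$. For $b\in\{-1,1\}$, define
\[
\pi_{v,b}=\frac{\pi^\circ}{p_v}\big(\lambda_v+b\gamma\lambda_v(z)\psi_z\big)\quad\text{if }v\in\cV_z,
\qquad\pi_{v,b}=\pi_v\quad\text{if }v\notin\bigcup_z\cV_z.
\]
Each $\pi_{v,b}$ is a smooth probability density with the same mean as $\pi_v$, and $\frac12\pi_v\le\pi_{v,b}\le\frac32\pi_v$.

\begin{lemma}\label{lem:post}
Let $(\pi,n_0)$ be $(\pi^\circ,0)$ or one of the pairs $(\pi_{v,b},n)$. Draw $\theta\sim\pi$, draw signals given $\theta$, and set $\mu^\pi_k(w)=\E[\theta\mid\xi_1+\cdots+\xi_k=w]$. Then each $\mu_k^\pi$ is injective. The sequence $\mu_k^\pi(\xi_1+\cdots+\xi_k)$ is a martingale that converges to $\theta$ almost surely. Its increment from time $k$ to time $k+1$ has norm at most $C/(M+n_0+k)$.
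\end{lemma}

\begin{proof}
Given $k$ signals with sum $w$, the posterior density is proportional to
\[
\pi(\theta)\exp\Big(w\cdot\theta-k\sum_i\log\cosh\theta_i\Big).
\]
As a function of $w\in\R^d$, its mean has a positive definite Jacobian, namely the posterior covariance. Hence the mean is injective. By the law of large numbers, $\theta$ is a function of the whole signal sequence, so the martingale converges to $\theta$.

Consider first a posterior obtained from $\pi^\circ$ after $j$ signals. It is supported in $[-2r,2r]^d$, so each coordinate has variance at most $4/M$. It also has the form $g(\theta)e^{-t|\theta|^2/2}$ with $g$ log-concave and $t=j/\cosh^22$. For $t>0$, the Brascamp--Lieb inequality \citep{bl} states that each coordinate of such a law has variance at most $1/t$. The trace of its covariance is therefore at most $C/(M+j)$.

A posterior obtained from $\pi$ after $k$ signals has density at most three times that of one of these posteriors, with $j=n_0+k$. So the trace of its covariance is at most $C/(M+n_0+k)$. Write $\langle\cdot\rangle$ for expectation under this posterior, and $\mu=\langle\theta\rangle$. One more signal $\xi$ changes the mean by
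\[
\frac{\big\langle(\theta-\mu)(P_\theta(\xi)-P_\mu(\xi))\big\rangle}{\langle P_\theta(\xi)\rangle}.
\]
On $[-2,2]^d$, the function $\theta\mapsto P_\theta(\xi)$ is Lipschitz and bounded away from zero. The change thus has norm at most $C\langle|\theta-\mu|^2\rangle$.
\end{proof}

\subsection{Construction of $\Phi$}

Let $\tau\in(0,1]$ be a small deterministic number, specified below. Call a pair $(v,j)\in\cV\times\{1,\ldots,R\}$ a \emph{chain}. The \emph{secrets} are the following independent random variables:
\begin{itemize}
\item a uniform sign $b_{z,j}$ for each $z\in\cC$ and $1\le j\le R$;
\item keys $\kappa_{v,j,1},\ldots,\kappa_{v,j,n}$ for each chain $(v,j)$, uniform on $(0,\tau/n)$.
\end{itemize}
If $v\in\cV_z$, the sign of the chain $(v,j)$ is $b_{z,j}$. The remaining chains have the public sign $+1$. Given the secrets, define a process $Y$ as follows, where $\mathbf e_1$ is the first coordinate vector.
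\begin{enumerate}
\item Draw $\theta\sim\pi^\circ$ and signals given $\theta$. For $0\le k\le n$, set $Y_k=\mu_k^{\pi^\circ}(\xi_1+\cdots+\xi_k)$. Let $v=\xi_1+\cdots+\xi_n$.
\item Draw $j$ uniformly, and draw independent fair signs $\epsilon_1,\ldots,\epsilon_n$. For $1\le i\le n$, set $Y_{n+i}=Y_n+O_i$, where $O_i=\mathbf e_1\sum_{t\le i}\epsilon_t\kappa_{v,j,t}$.
\item Let $b$ be the sign of $(v,j)$. Draw a new $\theta'\sim\pi_{v,b}$ and new signals given $\theta'$. For $k\ge0$, set $Y_{2n+k}=O_n+\mu_k^{\pi_{v,b}}(\xi'_1+\cdots+\xi'_k)$.
\end{enumerate}
The two definitions of $Y_{2n}$ agree because $\pi_{v,b}$ and $\pi_v$ have the same mean. We take $\varphi$ even, so that $Y_0=0$.

The \emph{state} in stage 1 is the current sum of signals. In stage 2 it is $(v,j,\epsilon_1,\ldots,\epsilon_i)$. In stage 3 it is $(v,j,\epsilon_1,\ldots,\epsilon_n)$ together with the current sum of new signals. The states form a Markov chain with finitely many values at each time, and $Y$ is a martingale for its filtration. We call the value of $Y$ in a state its \emph{position}.

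For almost all secrets, distinct states at the same time have distinct positions. Indeed, if two states differ in $(v,j,\epsilon)$, the difference of their positions is a nonconstant affine function of the keys, and there are only countably many such pairs. All other pairs are separated by the injectivity in Lemma~\ref{lem:post}. We discard the exceptional null set, so that $Y$ itself is a Markov chain.

By Lemma~\ref{lem:post} and $M\le n$, we have $|Y_k|_\infty\le3$ and $|Y_{k+1}-Y_k|\le C/(M+k+1)$ for all $k$. So there is a constant $a>0$ such that
\begin{equation}\label{eq:y}
\bar x+a\big[Y_k+(M+k+1)(Y_{k+1}-Y_k)\big]\in[0,1]^d\qquad\text{always}.
\end{equation}
Suppose that $|T|=M+k$ with $k\ge0$, and that $\bar T=\bar x+ay$ for a position $y$ at time $k$. Then let $\Phi(T)$ be the law of the variable in \eqref{eq:y} given $Y_k=y$. For every other $T$, let $\Phi(T)$ be the point mass at $\bar T$. This $\Phi$ is mean-preserving on $[0,1]^d$ and depends only on $(|T|,\bar T)$. By \eqref{eq:rec}, the process $(Z_k)$ has the law of $(\bar x+aY_k)$.

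\subsection{Smoothness of the posterior}

We have $Y_\infty=\theta'+O_n$. Put $\bar b_z=R^{-1}\sum_jb_{z,j}$. Given the secrets, the density of $\theta'$ is
\begin{equation}\label{eq:pistar}
\pi^*=\pi^\circ+\gamma(3r)^{-d}\sum_{z\in\cC}\Lambda_z\bar b_z\psi_z.
\end{equation}
This is a mixture of the densities $\pi_{v,b}$. The density $\tilde\pi$ of $Y_\infty$ is the corresponding mixture of their translates by vectors $O_n$ of length at most $\tau$. Hence $\W(\tilde\pi,\pi^*)\le\tau$. For every $\alpha$ of order $s-1$, we also have
\[
\|\partial^\alpha(\tilde\pi-\pi^*)\|_1\le\tau\max_{v,b}\|\partial_1\partial^\alpha\pi_{v,b}\|_1\le1
\]
once $\tau$ is small enough. This condition on $\tau$ does not involve the secrets.

Since $\E|\bar b_z|\le R^{-1/2}$, the event
\[
\mathcal E=\Big\{\sum_{z\in\cC}|\bar b_z|\le6|\cC|R^{-1/2}\Big\}
\]
has probability at least $5/6$. On $\mathcal E$, \eqref{eq:pistar} gives
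\[
\|\partial^\alpha\tilde\pi\|_1\le1+Cr^{1-s}+Cr^{-d}\delta^{d+1-s}m^dR^{-1/2}\le Cr^{1-s}.
\]
Now $\nu$ is the law of $aY_\infty/r$, and this rescaling multiplies the last norm by $(r/a)^{s-1}$. So on $\mathcal E$ we have $\Phi\in\mathcal G_\cS(s,L_0,\sqrt d)$ with $L_0=Ca^{1-s}$.

\subsection{Information gained from $B$ trainings}

Fix a procedure with budget $B$ whose random seed is independent of the secrets. A query $T$ matters only through its time $k=|T|-M$ and its position $y=(\bar T-\bar x)/a$. We compare $\Phi$ with a simulator that discloses the secrets gradually.

At the start, the simulator discloses the first key of every chain. These keys determine the true answers to all queries with $k\le n$, and the simulator gives those answers. For $k>n$, call a chain \emph{visible at time $k$} if its first $\min(k-n,n)$ keys have been disclosed. The simulator treats a query $(k,y)$ with $k>n$ as follows.
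\begin{itemize}
\item Suppose that $y$ is the position at time $k$ of a state on a chain visible at time $k$. If $k<2n$, the simulator discloses key number $k-n+1$ of that chain, unless it is already known. Whenever it discloses the last key of a chain, it also discloses the sign of the chain. It then gives the true answer, which is determined by the disclosed secrets.
\item Otherwise it returns the point mass at $\bar T$.
\end{itemize}
The positions at time $k$ on chains visible at time $k$ are functions of the disclosed secrets. Thus the seed and the secrets disclosed so far determine which secrets are disclosed next. By induction, conditionally on the seed and the history of the simulation, the undisclosed secrets are independent and have their original laws.

The simulator can differ from $\Phi$ only if $y$ is a position at time $k$ on a chain that is not visible at time $k$. There are finitely many such positions. Keys are disclosed in order, so each of these positions contains an undisclosed key, with coefficient $\pm1$, in its first coordinate. That key has a continuous law and is conditionally independent of $y$ and of all other secrets. A match therefore has conditional probability zero. Almost surely, the procedure receives the same answers from the simulator as from $\Phi$, and returns the same output.

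Each query discloses at most one key, and a sign is disclosed only after $n-1$ such disclosures on one chain. Each chain has one sign. Hence \emph{at most $B/(n-1)$ of the signs $b_{z,j}$ are disclosed}. Given the seed and the final history, the output is fixed, and the other signs are independent and uniform.

\subsection{Distance between $\hat\Pi$ and $\Pi^\Phi$}\label{sec:end}

We have $(n-1)|\cC|R\ge cMm^{2s+d}$. Choose $m=\lceil C_1(1+B/M)^{1/(2s+d)}\rceil$, with the constant $C_1\ge2$ large enough that $B/(n-1)\le|\cC|R/4$. Call $z\in\cC$ \emph{open} if at least $R/2$ of its signs remain undisclosed. Then at least half of the points of $\cC$ are open.

Let $\hat\pi$ be the image of the output $\hat\Pi$ under $x\mapsto(x-\bar x)/a$. By \eqref{eq:pistar},
\[
\int\psi_z\pi^*=\gamma(3m)^{-d}\|\psi\|_2^2\,\Lambda_z\bar b_z.
\]
Define $t_z$ by the same equation with $(\hat\pi,t_z)$ in place of $(\pi^*,\bar b_z)$. The cells are disjoint, so $\delta\sum_z\pm\psi_z$ is $1$-Lipschitz for every choice of signs. Therefore
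\begin{equation}\label{eq:test}
\W(\hat\pi,\pi^*)\ge c\,\delta m^{-d}\sum_{z\in\cC}|t_z-\bar b_z|.
\end{equation}

A sum of $u\ge1$ independent fair signs has atoms of mass at most $\min(1/2,u^{-1/2})$. An open interval of length $\sqrt u/2$ contains at most $\lceil\sqrt u/4\rceil$ of these atoms, so it has probability at most $1/2$. Condition on the seed and the final history. For an open $z$ with $u\ge R/2$ undisclosed signs, it follows that
\[
|t_z-\bar b_z|\ge\frac{\sqrt u}{4R}\ge\frac1{6\sqrt R}
\]
with conditional probability at least $1/2$. The fraction of open points at which this holds lies in $[0,1]$ and has conditional mean at least $1/2$. It is thus at least $1/4$ with probability at least $1/3$. On that event, \eqref{eq:test} gives
\[
\W(\hat\pi,\pi^*)\ge c_2\,\delta R^{-1/2}=c_2\,rm^{-s}
\]
for a constant $c_2>0$ that does not depend on $\tau$. We require in addition that $\tau\le c_2rm^{-s}/2$.

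With probability at least $1/3-1/6$, the event $\mathcal E$ holds and
\[
\W(\hat\Pi,\Pi^\Phi)=a\,\W(\hat\pi,\tilde\pi)\ge\tfrac12ac_2\,rm^{-s}\ge c\mathcal R.
\]
Hence $\E[\W(\hat\Pi,\Pi^\Phi)\,\I(\mathcal E)]\ge c\mathcal R/6$, where the expectation is over the secrets and the seed. By Fubini's theorem, some fixed value of the secrets in $\mathcal E$ gives an expected error of at least $c\mathcal R/6$. The corresponding $\Phi$ belongs to $\mathcal G_\cS(s,L_0,\sqrt d)$. This proves Theorem~\ref{thm:2}(b), and with it Theorem~\ref{thm:1}(b). $\hfill\square$

\end{document}
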